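# Policy Iteration with n-step Expectiles: Geometric Convergence with Memory and a Tight Bound without It

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We prove that policy iteration with $n$-step expectile values converges geometrically in stochastic MDPs, for all $n$ and $\tau$, once the policy may remember its progress through the current $n$ steps. No monotonicity condition is assumed. Softmax and decaying $\epsilon$-greedy updates also converge.

   **Context:** Panahi et al. (2026, Theorem 3) state convergence for stationary policies, without a rate, under a condition that standard updates can violate. We show that the optimal policy in that statement need not exist, so some change to it is unavoidable.

2. For the unmodified algorithm, with stationary policies, we bound the loss in expected return in every MDP. We show that the bound is tight up to a universal constant.

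   **Context:** The earlier expected-return guarantee covers only deterministic dynamics. Ghanem & Ghogho (2026) allow stochastic dynamics, but for a fixed behavior policy.

3. We settle the hypothesis of Panahi et al. that $\epsilon$-greedy updates are monotonic when $\epsilon$ is small relative to the action gap. It holds for deterministic and nearly deterministic dynamics, and fails in general.

   **Context:** They left this question open.

## Abstract

Fitting an expectile of $n$-step returns reduces the pessimism of multi-step targets, but it breaks the usual argument for policy improvement. We show that for every $n\ge2$ and $\tau\ne1/2$, there may be no stationary policy that maximizes these values in all states. One number of memory and a step counter restore an optimal policy. We give a critic under which standard greedification converges to the optimal values, geometrically when the updates are exact. We then study the original stationary iteration. Its asymptotic loss in expected return is at most $2(\kappa-1)\sigma/((1-\gamma)^2(1-\gamma^n))$, where $\sigma$ is the noise in a one-step target and $\kappa$ is the asymmetry of the expectile. For all $n\ge2$, $\tau>1/2$ and $\gamma\ge0.95$, a cycling example matches this bound up to a constant.

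## 1 Introduction

Expectile losses let a value function favor the better outcomes in its data (Kostrikov et al., 2022). Panahi et al. (2026) apply them to $n$-step Sarsa targets in order to compress a replay buffer. They prove that the $n$-step expectile Bellman operator is a contraction. Their main theorem states that policy iteration reaches an optimal policy if every update is *monotonic expectile greedy*. They also note that softmax and $\epsilon$-greedy updates need not have this property.

Much more is known for $n=1$. Nested risk measures admit optimal stationary policies and policy iteration (Ruszczyński, 2010). One-step expectile methods are analyzed by Mihatsch & Neuneier (2002), Clavier et al. (2024), Jiang et al. (2024) and Luo & Delage (2026). The multi-step operator of Jiang et al. averages powers of the one-step operator, so it has the one-step fixed point. For $n>1$, Ghanem & Ghogho (2026) prove contraction and bias bounds, but do not update the policy that generates the returns.

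In this paper we analyze policy iteration for every $n$ without assuming monotonicity. We borrow several ideas. Adding accumulated reward to the state is standard for static risk objectives (Bäuerle & Ott, 2011; Bäuerle & Rieder, 2014; Pires et al., 2025). In our setting the utility itself changes with each iteration, through both its threshold and its bootstrap value. Our critic is an $n$-step form of the one-step construction of Mihatsch & Neuneier and Jiang et al. For stationary policies, we propagate Bellman residuals in the manner of Munos (2003), and our lower bound adapts the chain example of Bertsekas & Tsitsiklis (1996). Two steps there are new: a bound on the one-step residual of $n$-step expectile values, and a construction in which exact expectile evaluation itself produces worst-case errors.

## 2 Problem Formulation

Consider an MDP with countably many states and discount $\gamma\in(0,1)$. The actions available in each state form a nonempty subset of a finite set $\mathcal A$. Each pair $(s,a)$ has a discrete distribution over outcomes $(r,s')$, with $|r|\le R_{\max}$. Termination is an absorbing state with zero reward. Let $V_{\max}\doteq R_{\max}/(1-\gamma)$, and let $\|\cdot\|$ be the supremum norm. The MDP is *$\rho$-deterministic* if every $(s,a)$ has an outcome of probability at least $1-\rho$, and *deterministic* if this holds with $\rho=0$.

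For $\tau\in(0,1)$, define
$$\psi(x)\doteq\frac{|\tau-\mathbb I(x<0)|\,x}{\max(\tau,1-\tau)},\qquad \kappa\doteq\frac{\max(\tau,1-\tau)}{\min(\tau,1-\tau)}.$$
The expectile $e_\tau(X)$ is the unique $m$ with $\mathbb E[\psi(X-m)]=0$ (Newey & Powell, 1987). Let
$$G(v)\doteq\sum_{k=0}^{n-1}\gamma^kR_{k+1}+\gamma^nv(S_n),\qquad (T_\pi v)(s)\doteq e_\tau\big(G(v)\mid S_0=s,\ \pi\big).$$
The $n$-step expectile value $V_\pi$ is the fixed point of $T_\pi$. For stationary $\pi$, the action-value $Q_\pi$ is defined in the same way, conditioning on $(S_0,A_0)$ and bootstrapping from $(S_n,A_n)$. These are the $V^{(n)}_{\tau,\pi}$ and $Q^{(n)}_{\tau,\pi}$ of Panahi et al. They call $\pi'$ monotonic expectile greedy for $\pi$ if
$$T_{\pi'}V_\pi\ge V_\pi.\tag{1}$$

Each state has a nonempty compact set $\Pi(s)$ of permitted action distributions. A policy is *admissible* if it uses only these. Any compact class of stationary policies is covered by letting $\Pi(s)$ be the distributions that the class uses at $s$. We write $v_\pi$ for the ordinary expected return, and $v_*$ for its maximum over admissible policies.

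**Definition 1 (Greedification).** Let $\alpha\in(0,1]$ and $\zeta\ge0$. Given $p\in\Pi(s)$ and a vector $c$ of action scores, $p'\in\Pi(s)$ is an *$(\alpha,\zeta)$-greedy update* of $p$ if
$$\langle p',c\rangle\ge(1-\alpha)\langle p,c\rangle+\alpha\max_{\tilde p\in\Pi(s)}\langle\tilde p,c\rangle-\zeta.$$

Our scores are bounded by $V_{\max}$, so the usual updates qualify as follows. An $\epsilon$-greedy distribution takes one designated action with probability $1-\epsilon$ and otherwise acts uniformly.

| Update | $\Pi(s)$ | $\alpha$ | $\zeta$ |
|---|---|---|---|
| greedy | all distributions | 1 | 0 |
| $\epsilon$-greedy, fixed $\epsilon$ | $\epsilon$-soft distributions | 1 | 0 |
| conservative (Kakade & Langford, 2002) | convex | step size | 0 |
| $\epsilon_t$-greedy | all distributions | 1 | $2\epsilon_tV_{\max}$ |
| softmax, temperature $\nu_t$ | all distributions | 1 | $\nu_t\ln\lvert\mathcal A\rvert$ |

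## 3 Block Policy Iteration

We first explain why stationary policies are not enough. We then describe the memory and the critic that resolve the issue.

### 3.1 The conflicting thresholds issue

The expectile at a start state $s_0$ treats returns above and below $V_\pi(s_0)$ differently. When $n\ge2$, a single decision belongs to the returns of several start states, each with its own threshold. A gamble that straddles one threshold may lie entirely below another, and then the two start states can prefer opposite actions. **Proposition 2, Appendix A.5** shows this in an MDP with three nonterminal states. No stationary policy is optimal there, so Theorem 3 of Panahi et al. fails as stated whenever $n\ge2$ and $\tau\ne1/2$. Their contraction and ordering theorems are unaffected.

### 3.2 The block critic

Divide time into blocks of $n$ steps. A *history* of depth $k\le n$ is the part $h=(s_0,a_0,r_1,\dots,s_k)$ of the current block seen so far. Its partial return is $g\doteq\sum_{i<k}\gamma^ir_{i+1}$. A *block policy* chooses $\pi(h)\in\Pi(s_k)$ at depths $k<n$ and clears its memory when the block ends. The definitions of $T_\pi$ and $V_\pi$ apply unchanged. Every stationary policy is a block policy, and for $n=1$ the two classes coincide.

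On complete blocks, define the payoff
$$U_v(h)\doteq v(s_0)+\psi\big(g+\gamma^nv(s_n)-v(s_0)\big).$$
Set $W_\pi\doteq U_{V_\pi}$ at depth $n$. At smaller depths, with $h'$ the next history, set
$$C_\pi(h,a)\doteq\mathbb E[W_\pi(h')\mid h,a],\qquad W_\pi(h)\doteq\langle\pi(h),C_\pi(h,\cdot)\rangle.$$
We call $C_\pi$ the *block critic*. By the definition of the expectile, $W_\pi=V_\pi$ at depth $0$.

### 3.3 The complete algorithm

At iteration $t$, compute $V_{\pi_t}$ and $C_{\pi_t}$. Then, at every history $h$, let $\pi_{t+1}(h)$ be an $(\alpha,\zeta_t)$-greedy update of $\pi_t(h)$ for the scores $C_{\pi_t}(h,\cdot)$.

**Existence of an optimal policy:** One block policy is at least as good as every admissible policy in every state. Besides the current state and depth, it needs only the number $g-V_*(s_0)$, where $V_*$ is its value (**Lemma 2, Appendix A.1**).

**Convergence under standard updates:** Let $\theta\doteq(1-\gamma^n)/(\kappa n)$. **Theorem 1, Appendix A.2** shows that $V_{\pi_t}\to V_*$ whenever $\zeta_t\to0$. If $\zeta_t=0$, then condition (1) holds automatically and
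$$\|V_*-V_{\pi_t}\|\le6V_{\max}(1-\alpha\theta)^t.$$
For $n=1$ and $\tau=1/2$, the rate is the familiar $1-\alpha(1-\gamma)$ (Bhandari & Russo, 2021). Under deterministic dynamics, the expected returns also converge to the optimum (Corollary 1).

## 4 The impact of stationarity in control

We now keep the original algorithm, which greedifies a stationary policy with respect to $Q_\pi$. Write $Y\doteq R_1+\gamma Q_\pi(S_1,A_1)$ for the one-step target, and measure its noise by
$$\sigma_\pi\doteq\sup_{s,a}\ \mathbb E\big[\,|Y-\mathbb E[Y\mid s,a]|\ \big|\ s,a\big].$$
For an $\epsilon$-greedy policy in a $\rho$-deterministic MDP, $\sigma_\pi\le4(\rho+\epsilon)V_{\max}$.

**A guarantee under stochastic dynamics:** If $\sigma_{\pi_t}\le\sigma$, then **Theorem 2, Appendix A.3** gives, for greedy updates,
$$\limsup_{t\to\infty}\|v_*-v_{\pi_t}\|\le\frac{2(\kappa-1)\sigma}{(1-\gamma)^2(1-\gamma^n)}.\tag{2}$$
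The theorem also yields exact convergence in two cases: decaying $\epsilon$ in a deterministic MDP, and decaying $\tau$ to $1/2$ in any MDP (Corollary 2).

**Tightness and the choice of $n$:** **Theorem 3, Appendix A.4** matches (2) up to a constant for every $n\ge2$, using only reward noise. For $2\le n\le1/(1-\gamma)$, the worst-case loss is therefore of order $(\kappa-1)\sigma/(n(1-\gamma)^3)$. With reward noise alone and $n=1$, it is at most $(\kappa-1)\sigma/(1-\gamma)$. Moving from $n=1$ to $n=2$ thus costs two factors of the horizon, and increasing $n$ recovers one of them.

**Monotonicity of $\epsilon$-greedy updates:** Condition (1) holds when the action gap is at least $12\kappa(\epsilon+\rho)V_{\max}/(1-\gamma)$, for every $n$ (**Proposition 1, Appendix A.5**). Without a restriction on $\rho$, it can fail for every $\epsilon<1$ at a fixed positive gap (Proposition 2).

## 5 Conclusion

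Policy iteration with $n$-step expectile values converges under standard greedification once the policy tracks its current block. Without that memory it can cycle, and (2) gives the order of the worst-case cost. All of our results assume exact evaluation. Theorem 1 bounds the number of iterations, not the running time, since the number of histories can be exponential in $n$. We have not determined whether softmax updates on $Q_\pi$, with decaying temperature and fixed $\tau$, always converge in deterministic MDPs.

# Supplementary Materials

## A Theory for expectile policy iteration

The function $\psi$ is positively homogeneous and has slopes $1$ and $1/\kappa$. We use the following elementary facts for bounded random variables.

1. **[Slopes]** For all $x,y$, we have $\psi(x)-\psi(y)=w(x-y)$ for some $w\in[1/\kappa,1]$.
2. **[Sign]** $e_\tau(X)-m$ has the same sign as $\mathbb E[\psi(X-m)]$. Hence $e_\tau$ is monotone, is positively homogeneous, and commutes with adding constants.
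3. **[Weights]** By Slopes with $y=0$, we have $e_\tau(X)=\mathbb E[wX]/\mathbb E[w]$ for a random $w\in[1/\kappa,1]$. So $|e_\tau(X)|\le\kappa\mathbb E|X|$, and $e_\tau(X)\le\mathbb E[X]/\kappa$ if $X\le0$.
4. **[Centering]** If $\mathbb E[N]=0$ and $w\in[1/\kappa,1]$, then $|\mathbb E[wN]|/\mathbb E[w]\le\frac{\kappa-1}2\mathbb E|N|$. To see this, subtract the midpoint of $[1/\kappa,1]$ from $w$ in the numerator.

Changing $v$ by at most $c$ changes $G(v)$ by at most $\gamma^nc$. So, as in Panahi et al. (2026, Theorem 1), $T_\pi$ is a monotone $\gamma^n$-contraction for every block policy. The same holds for the operator defining $Q_\pi$. Both operators preserve the bound $V_{\max}$, so $\|V_\pi\|,\|Q_\pi\|\le V_{\max}$.

### A.1 Optimal block policies

Let $\beta\doteq1-(1-\gamma^n)/\kappa=1-n\theta$.

**Lemma 1 (Payoff Comparison).** *If $v-v'\le c$ for a constant $c\ge0$, then $U_v-U_{v'}\le\beta c$. If $\|v\|\le V_{\max}$, then $|U_v|\le V_{\max}$.*

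*Proof.* Let $d=v-v'$. By Slopes,
$$U_v(h)-U_{v'}(h)=(1-w)d(s_0)+w\gamma^nd(s_n)\le\big(1-w(1-\gamma^n)\big)c\le\beta c.$$
Also by Slopes, $U_v(h)$ is a convex combination of $v(s_0)$ and $g+\gamma^nv(s_n)$. Both are bounded by $V_{\max}$ when $v$ is. ∎

**Lemma 2 (Optimal Policy).** *There is an admissible block policy $\pi_*$ whose value $V_*$ satisfies $V_*\ge V_\pi$ for every admissible block policy $\pi$. At every depth $k<n$,*
$$W_{\pi_*}(h)=\max_{p\in\Pi(s_k)}\langle p,C_{\pi_*}(h,\cdot)\rangle.\tag{3}$$
*The policy can be chosen to depend only on $(k,s_k,z)$, where $z=g-V_*(s_0)$.*

*Proof.* For bounded $v$, set $F_v=U_v$ at depth $n$, and recursively
$$F_v(h)=\max_{p\in\Pi(s_k)}\sum_ap(a)\,\mathbb E[F_v(h')\mid h,a].$$
By Lemma 1, the map sending $v$ to the depth-$0$ values of $F_v$ is a $\beta$-contraction. Let $V_*$ be its fixed point, and let $\pi_*$ attain the maxima for $v=V_*$.

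Then $\mathbb E_{\pi_*}[U_{V_*}\mid s]=V_*(s)$, which says $\mathbb E_{\pi_*}[\psi(G(V_*)-V_*(s))\mid s]=0$. So $V_{\pi_*}=V_*$ and $W_{\pi_*}=F_{V_*}$, giving (3).

For any admissible $\pi$, backward induction gives $\mathbb E_\pi[U_{V_*}\mid s]\le V_*(s)$. By Sign, $T_\pi V_*\le V_*$. Iterating $T_\pi$ gives $V_\pi\le V_*$.

Finally, $F_{V_*}(h)-V_*(s_0)=\psi(z+\gamma^nV_*(s_n))$ at depth $n$, and a reward $r$ at depth $k$ changes $z$ to $z+\gamma^kr$. By backward induction, $F_{V_*}(h)-V_*(s_0)$ and the set of maximizers depend only on $(k,s_k,z)$. ∎

### A.2 Convergence of block policy iteration

**Lemma 3 (Improvement).** *Suppose $\langle\pi'(h),C_\pi(h,\cdot)\rangle\ge W_\pi(h)-\zeta$ at every history of depth less than $n$. Then, at these histories,*
$$W_{\pi'}(h)\ge\langle\pi'(h),C_\pi(h,\cdot)\rangle+\zeta-\zeta/\theta.$$
*If $\zeta=0$, then (1) holds and $V_{\pi'}\ge V_\pi$.*

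*Proof.* Let $X(h)$ be the expected value of the old payoff $U_{V_\pi}$ when $\pi'$ is followed from $h$. At depth $n$, $X=W_\pi$. Backward induction gives, at depth $k<n$,
$$X(h)\ge\langle\pi'(h),C_\pi(h,\cdot)\rangle-(n-k-1)\zeta\ge W_\pi(h)-(n-k)\zeta.\tag{4}$$
Let $c=\max\{0,\sup_s(V_\pi-V_{\pi'})(s)\}$. Lemma 1 gives $X\le W_{\pi'}+\beta c$. At depth $0$, together with (4), this reads
$$V_\pi-n\zeta\le V_{\pi'}+\beta c.$$
Hence $c\le n\zeta/(1-\beta)=\zeta/\theta$, and so $W_{\pi'}\ge X-\beta\zeta/\theta$. The claim now follows from the first inequality in (4), because $(n-1)+\beta/\theta=1/\theta-1$.

If $\zeta=0$, then $c=0$. Also $X(s)\ge V_\pi(s)$, which is (1) by Sign. ∎

**Theorem 1.** *Let $n\ge1$, $\tau\in(0,1)$ and $\alpha\in(0,1]$. From any admissible $\pi_0$, block policy iteration satisfies*
$$\|V_*-V_{\pi_t}\|\le6V_{\max}(1-\alpha\theta)^t+\frac3\theta\sum_{i=0}^{t-1}(1-\alpha\theta)^{t-1-i}\zeta_i,\qquad\theta=\frac{1-\gamma^n}{\kappa n}.$$
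*In particular, $V_{\pi_t}\to V_*$ if $\zeta_t\to0$. Every update with $\zeta_t=0$ satisfies (1) and has $V_{\pi_{t+1}}\ge V_{\pi_t}$.*

*Proof.* Abbreviate $W_t=W_{\pi_t}$ and $C_t=C_{\pi_t}$. Let $E_t(k)$ be the supremum of $W_{\pi_*}-W_t$ over histories of depth $k$. By Lemma 2, $E_t(0)=\|V_*-V_{\pi_t}\|$.

**Step 1: a recursion over depths.** Since $\pi_t(h)\in\Pi(s_k)$, Definition 1 implies the hypothesis of Lemma 3 with $\zeta=\zeta_t$. This proves the last claim of the theorem. It also gives
$$W_{t+1}(h)\ge(1-\alpha)W_t(h)+\alpha\max_{p\in\Pi(s_k)}\langle p,C_t(h,\cdot)\rangle-\zeta_t/\theta.$$
At depth $k$ we have $C_{\pi_*}-C_t\le E_t(k+1)$. Subtracting the last display from (3) therefore yields
$$E_{t+1}(k)\le(1-\alpha)E_t(k)+\alpha E_t(k+1)+\zeta_t/\theta,\qquad k<n.\tag{5}$$
At depth $n$, Lemma 1 and Bernoulli's inequality give
$$E_t(n)\le\beta E_t(0)\le(1-\theta)^nE_t(0).\tag{6}$$

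**Step 2: a contracting potential.** Let $\Phi_t=\max_{0\le k<n}(1-\theta)^{-k}E_t(k)$. By (6), the bound $E_t(k)\le(1-\theta)^k\Phi_t$ holds for $k=n$ as well as for $k<n$.

The weights $(1-\theta)^{-k}$ in $\Phi_t$ are at most $3$. This is immediate for $n=1$. For $n\ge2$, it follows from $\theta\le1/n$ and $(1-1/n)^{-(n-1)}\le3$.

Multiplying (5) by $(1-\theta)^{-k}$ now gives
$$\Phi_{t+1}\le(1-\alpha\theta)\Phi_t+3\zeta_t/\theta.$$
Lemma 1 gives $E_0(k)\le2V_{\max}$, so $\Phi_0\le6V_{\max}$. Unrolling the recursion and using $E_t(0)\le\Phi_t$ completes the proof. ∎

If there are finitely many states and outcomes, then for fixed $\epsilon$ there are finitely many $\epsilon$-greedy block policies. Greedy and fixed-$\epsilon$ updates then reach $V_*$ exactly after finitely many iterations.

**Corollary 1.** *Suppose the MDP is deterministic and all distributions are permitted. Then $V_*=v_*$, and every block policy satisfies*
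$$\|v_*-v_\pi\|\le\frac{\kappa}{1-\gamma^n}\|V_*-V_\pi\|.$$

*Proof.* From a start state $s$, let
$$X=G(v_*)-v_*(s)=\sum_{k<n}\gamma^k\big(R_{k+1}+\gamma v_*(S_{k+1})-v_*(S_k)\big).$$
By determinism, $X\le0$ on every trajectory, with equality under an optimal deterministic policy. So $T_\pi v_*\le v_*$ for all $\pi$, with equality for that policy. Hence $V_*=v_*$.

By monotonicity of $T_\pi$ and Weights,
$$V_\pi(s)-v_*(s)\le(T_\pi v_*)(s)-v_*(s)=e_\tau(X)\le\mathbb E_\pi[X]/\kappa.$$
The expected loss in one block, $-\mathbb E_\pi[X]$, is thus at most $\kappa\|V_*-V_\pi\|$ from every state. Summing over blocks with discount $\gamma^n$ gives the claim. ∎

### A.3 Policy iteration with stationary policies

The next lemma compares a block with the same block shifted by one step. It relies on the fact that a mixture of distributions with a common expectile has that same expectile (see Weber, 2006).

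**Lemma 4 (One-step Residual).** *For stationary $\pi$, let $\xi(s,a)\doteq\mathbb E[Y\mid s,a]-Q_\pi(s,a)$. Then*
$$\|\xi\|\le\eta_\pi\doteq\frac{(\kappa-1)\sigma_\pi}{1-\gamma^n}.$$

*Proof.* Start from $(s,a)$ and follow $\pi$. Define
$$\delta_k=R_{k+1}+\gamma Q_\pi(S_{k+1},A_{k+1})-Q_\pi(S_k,A_k),\qquad D_j=\sum_{k=0}^{n-1}\gamma^k\delta_{j+k}.$$
By telescoping, the fixed-point equation for $Q_\pi$ says $\mathbb E[\psi(D_0)]=0$. By stationarity, it also says $\mathbb E[\psi(D_1)\mid S_1,A_1]=0$. Hence $\mathbb E[\psi(\gamma D_1)]=0$.

Now $D_0-\gamma D_1=\delta_0-\gamma^n\delta_n$. By Slopes, there is a random $w\in[1/\kappa,1]$ with
$$\mathbb E[w(\delta_0-\gamma^n\delta_n)]=0.$$
Write $\delta_k=\xi(S_k,A_k)+N_k$, where $\mathbb E[N_k]=0$ and $\mathbb E|N_k|\le\sigma_\pi$. Then
$$\xi(s,a)=\gamma^n\frac{\mathbb E[w\,\xi(S_n,A_n)]}{\mathbb E[w]}-\frac{\mathbb E[w(N_0-\gamma^nN_n)]}{\mathbb E[w]}.$$
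By Centering, $|\xi(s,a)|\le\gamma^n\|\xi\|+(\kappa-1)\sigma_\pi$. Taking the supremum over $(s,a)$ proves the lemma. ∎

**Theorem 2.** *Let $\pi_t$ be admissible stationary policies such that, at every state, $\pi_{t+1}(s)$ is an $(\alpha,\zeta_t)$-greedy update of $\pi_t(s)$ for $Q_{\pi_t}(s,\cdot)$. Let $\ell_t\doteq\|v_*-v_{\pi_t}\|$. Then*
$$\ell_{t+1}\le\big(1-\alpha(1-\gamma)\big)\ell_t+\frac{2\eta_{\pi_t}+\zeta_t}{1-\gamma},$$
*and therefore*
$$\limsup_t\ell_t\le\frac{\limsup_t(2\eta_{\pi_t}+\zeta_t)}{\alpha(1-\gamma)^2}.$$
*The parameters $\tau$ and $n$ may change between iterations.*

*Proof.* Write $q[v](s,a)=\mathbb E[R_1+\gamma v(S_1)\mid s,a]$ and $(MQ)(s)=\max_{p\in\Pi(s)}\langle p,Q(s,\cdot)\rangle$. The Bellman optimality equation is $v_*=Mq[v_*]$.

Put $H=1/(1-\gamma)$, $Q=Q_{\pi_t}$, $\eta=\eta_{\pi_t}$ and $u=\langle\pi_t,Q\rangle$. Lemma 4 says $\|q[u]-Q\|\le\eta$. For any stationary $\mu$ with transition matrix $P_\mu$,
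$$v_\mu-u=\sum_{j\ge0}\gamma^jP_\mu^j\big(\langle\mu,q[u]\rangle-u\big).\tag{7}$$

Taking $\mu=\pi_t$ gives $\|v_{\pi_t}-u\|\le H\eta$. So $u\ge v_*-d$, where $d=\ell_t+H\eta$. It follows that
$$MQ\ge Mq[u]-\eta\ge v_*-\gamma d-\eta.$$

For $\mu=\pi_{t+1}$, the bracket in (7) is at least $\alpha(MQ-u)-\zeta_t-\eta$. Since $MQ-u\ge0$, we may drop that term for $j\ge1$, obtaining
$$v_{\pi_{t+1}}\ge(1-\alpha)u+\alpha MQ-H(\zeta_t+\eta).$$
Combining these bounds,
$$\ell_{t+1}\le(1-\alpha)d+\alpha(\gamma d+\eta)+H(\zeta_t+\eta)=(1-\alpha/H)\ell_t+H(2\eta+\zeta_t).\qquad∎$$

**Corollary 2.** *Suppose all distributions are permitted.*

*(a) In a $\rho$-deterministic MDP, $\epsilon_t$-greedy updates with $\epsilon_t\to0$ give*
$$\limsup_t\ell_t\le\frac{8(\kappa-1)\rho V_{\max}}{(1-\gamma)^2(1-\gamma^n)}.$$
*In particular, $v_{\pi_t}\to v_*$ in a deterministic MDP.*

*(b) In any MDP, if $\tau_t\to1/2$ and $\zeta_t\to0$, then $v_{\pi_t}\to v_*$.*

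*(c) In a deterministic MDP, every stationary policy supported on the maximizers of its own $Q_\pi$ is optimal, even if it randomizes.*

*Proof.* (a) Under an $\epsilon$-greedy policy and given $(s,a)$, the target $Y$ equals some constant $y$ with probability at least $1-\rho-\epsilon$. Since $|Y|\le V_{\max}$,
$$\mathbb E|Y-\mathbb EY|\le2\,\mathbb E|Y-y|\le4(\rho+\epsilon)V_{\max}.$$
Apply Theorem 2 with $\alpha=1$ and $\zeta_t\to0$.

(b) Here $\kappa\to1$ and $\sigma_{\pi_t}\le2V_{\max}$, so $\eta_{\pi_t}\to0$.

(c) The target $Y=r+\gamma\max_{a'}Q_\pi(s',a')$ is deterministic, so $\sigma_\pi=0$. Theorem 2, applied to the constant sequence $\pi_t=\pi$, gives $\ell_0\le\gamma\ell_0$. ∎

### A.4 A matching lower bound

In this subsection $\tau>1/2$. Let $N$ be a Bernoulli$(1-\tau)$ variable minus its mean, and let $m\doteq\tau-1/2$.

**Lemma 5 (Noise).** *We have $e_\tau(N)=m\ge(\kappa-1)\mathbb E|N|/4$. For finitely many independent copies $N_i$ and real weights $a_i$,*
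$$0\le e_\tau\Big(\sum_ia_iN_i\Big)\le m\Big(\sum_ia_i^2\Big)^{1/2}.$$

*Proof.* Substitution shows that Bernoulli$(1-\tau)$ has expectile $1/2$, so $e_\tau(N)=m$. Also $\mathbb E|N|=2\tau(1-\tau)$, so $(\kappa-1)\mathbb E|N|=4\tau m\le4m$.

The second claim is a moment bound in the style of Scarf (1958). Let $X$ have mean zero and expectile $x$. Since $\psi(y)$ is proportional to $y+2m|y|$, we have $x=2m\,\mathbb E|X-x|\ge0$. Squaring gives $x^2\le4m^2(\operatorname{Var}X+x^2)$. Because $1-4m^2=4\operatorname{Var}N$, this rearranges to $x^2\le m^2\operatorname{Var}X/\operatorname{Var}N$. ∎

**Theorem 3.** *Let $n\ge2$, $\tau\in(1/2,1)$, $\gamma\in[0.95,1)$ and $\sigma>0$. There is a finite MDP, with deterministic next states and at most two actions per state, and a deterministic $\pi_0$ with the following property. Greedy policy iteration on $Q_\pi$ meets no ties and alternates between two policies. For every $t$, it has $\sigma_{\pi_t}\le\sigma$ and*
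$$\ell_t\ge\frac{(\kappa-1)\sigma}{300(1-\gamma)^2(1-\gamma^n)}.$$

*Proof.* By scaling the rewards, we may assume $\sigma=\mathbb E|N|$. Every use of $N$ below is an independent copy. Each reward will be a constant plus $0$, $N$ or $\gamma N$, so $\sigma_\pi\le\sigma$ for deterministic $\pi$.

Under a deterministic policy the state sequence is fixed. Unrolling the fixed-point equation then gives
$$Q_\pi(s,a)=\sum_{j\ge0}e_\tau\Big(\sum_{k=jn}^{jn+n-1}\gamma^kR_{k+1}\Big).\tag{8}$$
We call the right side the *value* of the reward sequence. Constant parts of rewards contribute their ordinary discounted sum.

**Step 1: sources of bias.** The MDP contains a cycle $o_0\to o_1\to\dots\to o_{2n-1}\to o_0$ with no choices. It also contains self-loops, whose rewards may include a *loop noise*. Let $m_2=e_\tau(N_1+N_2)$, which lies in $[0,\sqrt2\,m]$ by Lemma 5.

- If $\gamma^n\ge1/2$, the loop noise is zero. Leaving $o_{2n-4}$ pays $\gamma(N-m_2)$, leaving $o_{2n-3}$ pays $N$, and the other cycle rewards are zero.
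- If $\gamma^n<1/2$, the loop noise is $N$ and all cycle rewards are zero.

Define three kinds of value:

- $B_d$ is the value of $d$ zero rewards followed by the cycle, starting from $o_0$.
- $B'$ is defined like $B_3$, but with one loop noise added to the first reward.
- $L_d$ is the value of $d$ zero rewards followed by loop noise at every step.

Put $K=B'/(1-\gamma)$. We claim that
$$B_2=0,\quad B_3\ge0,\quad0\le B_1<\frac K{10},\quad0\le L_d<\frac K3,\quad B'\ge\frac{0.097\,m}{1-\gamma^n}.\tag{9}$$

Suppose first that $\gamma^n\ge1/2$, so $L_d=0$. In the sequence defining $B_d$, lap $j\ge0$ has noisy rewards at steps $k-1$ and $k$, where $k=d+2n-3+2nj$. After discounting they equal $\gamma^k(N_1-m_2)$ and $\gamma^kN_2$. Noisy steps from different laps are at least $2n-1$ apart, so they lie in different blocks.

If $d\not\equiv3\pmod n$, the two rewards of a lap share a block and contribute $0$ to (8). If $d\equiv3\pmod n$, a block boundary separates them and they contribute $\gamma^k(2m-m_2)$. Hence $B_2=0$ and
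$$B'=B_3=\frac{\gamma^{2n}(2m-m_2)}{1-\gamma^{2n}}\ge\frac{(2-\sqrt2)\,m}{6(1-\gamma^n)},$$
where we used $\gamma^{2n}/(1+\gamma^n)\ge1/6$. Also $B_1$ equals either $0$ or $\gamma^{-2}B_3$, and $\gamma^{-2}B_3=(1-\gamma)K/\gamma^2<K/10$.

Suppose instead that $\gamma^n<1/2$. Then $B_d=0$ and $B'=m>m/(2(1-\gamma^n))$. Applying Lemma 5 to each block,
$$0\le L_d\le\frac m{(1-\gamma^n)\sqrt{1-\gamma^2}}\le2K\sqrt{\frac{1-\gamma}{1+\gamma}}\le\frac{2K}{\sqrt{39}}<\frac K3.$$
This proves (9).

**Step 2: the chain.** Define costs by
$$c_1=0,\qquad b_j=\gamma c_j+\tfrac23K,\qquad c_{j+1}=\gamma b_j-\tfrac13K.$$
Add states $x_j$ and $y_j$ for $1\le j\le J$, with the following actions.

| State | Action | Reward | Next state |
|---|---|---|---|
| $x_j$ | exit | $-c_j$ | $o_0$ |
| $x_j$, $j\ge2$ | go | $0$ | $y_{j-1}$ |
| $y_j$ | stay | $-(1-\gamma)b_j$ plus loop noise | $y_j$ |
| $y_j$ | go | $0$ | $x_j$ |

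Let $\pi$ exit at every $x_j$ and go at every $y_j$. Let $\pi'$ take the other action wherever there are two.

Under $\pi$, equations (8) and (9) give
$$\begin{aligned}
Q_\pi(y_j,\text{stay})-Q_\pi(y_j,\text{go})&=\big[-(1-\gamma)b_j-\gamma^2c_j+B'\big]-\big[-\gamma c_j+B_2\big]=\tfrac{1-\gamma}3K>0,\\
Q_\pi(x_j,\text{go})-Q_\pi(x_j,\text{exit})&=\big[-\gamma^2c_{j-1}+B_3\big]-\big[-c_j+B_1\big]=\tfrac{2\gamma-1}3K+B_3-B_1>0.
\end{aligned}$$
So $\pi'$ is the unique greedy policy for $Q_\pi$.

Under $\pi'$, for $j\ge2$,
$$\begin{aligned}
Q_{\pi'}(y_j,\text{go})-Q_{\pi'}(y_j,\text{stay})&=\big[-\gamma^2b_{j-1}+L_2\big]-\big[-b_j+L_0\big]=\tfrac{2-\gamma}3K+L_2-L_0>0,\\
Q_{\pi'}(x_j,\text{exit})-Q_{\pi'}(x_j,\text{go})&=\big[-c_j+B_1\big]-\big[-\gamma b_{j-1}+L_1\big]=\tfrac13K+B_1-L_1>0.
\end{aligned}$$
At $y_1$, going has value $B_2=0$ and staying has value $-\frac23K+L_0<0$. So $\pi$ is the unique greedy policy for $Q_{\pi'}$. Starting from $\pi_0=\pi$, the iteration alternates forever.

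**Step 3: the loss.** Let $v_o\le0$ be the expected return from $o_0$. Then
$$v_\pi(x_J)=-c_J+\gamma v_o\le-c_J,\qquad v_{\pi'}(x_J)=-\gamma b_{J-1}\le-c_J.$$
Going down the whole chain and exiting at $x_1$ earns $\gamma^{2J-1}v_o$. Thus $\ell_t\ge c_J+\gamma^{2J-1}v_o$ for every $t$.

We have $c_{j+1}=\gamma^2c_j+(2\gamma-1)K/3$. So, as $J\to\infty$, this lower bound tends to
$$\frac{(2\gamma-1)K}{3(1-\gamma^2)}\ge\frac{0.15\,B'}{(1-\gamma)^2}\ge\frac{0.15\cdot0.097}4\cdot\frac{(\kappa-1)\sigma}{(1-\gamma)^2(1-\gamma^n)},$$
using (9) and Lemma 5. The numerical constant exceeds $1/300$, so a finite $J$ suffices. ∎

The restriction $n\ge2$ is necessary. With deterministic next states and $n=1$, the greedy iteration is ordinary policy iteration for the rewards $e_\tau(R)$. By Weights and Centering, these differ from the mean rewards by at most $(\kappa-1)\sigma/2$ whenever $\mathbb E|R-\mathbb ER|\le\sigma$. The limiting loss is then at most $(\kappa-1)\sigma/(1-\gamma)$.

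### A.5 When stationary updates are monotonic

**Proposition 1.** *Let the MDP be $\rho$-deterministic, and let $\pi$ be $\epsilon$-greedy around any deterministic stationary policy $f$. Suppose that in every state, the best action for $Q_\pi$ exceeds every other action by at least*
$$\Delta\doteq\frac{12\kappa(\epsilon+\rho)V_{\max}}{1-\gamma}.$$
*If $\pi'$ is $\epsilon'$-greedy around these best actions, with $\epsilon'\le\epsilon$, then (1) holds and $V_{\pi'}\ge V_\pi$.*

*Proof.* Consider the deterministic MDP that keeps, for each $(s,a)$, one outcome of probability at least $1-\rho$. Let $\bar v$ and $\bar q$ be the values of $f$ in it. Put $\omega=2(\epsilon+\rho)V_{\max}/(1-\gamma)$, so that $\Delta=6\kappa\omega$.

Start from $s$ or $(s,a)$, follow $\pi$ for $i\ge1$ steps in the true MDP, and bootstrap with $\bar v$. Let $Z$ be the resulting return minus $\bar v(s)$ or $\bar q(s,a)$, respectively. Then $Z$ is a discounted sum of $i$ temporal-difference errors. Each error is at most $2V_{\max}$ in size and is nonzero with probability at most $\epsilon+\rho$. Hence
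$$\mathbb E|Z|\le\omega(1-\gamma^i).$$
The same argument applies when we start from $(s,a)$ and bootstrap with $\bar q$.

Take $i=n$. By Weights, the two $n$-step operators move $\bar v$ and $\bar q$ by at most $\kappa\omega(1-\gamma^n)$. Since they are $\gamma^n$-contractions,
$$\|V_\pi-\bar v\|\le\kappa\omega,\qquad\|Q_\pi-\bar q\|\le\kappa\omega.$$

Now fix a history $h$ of depth $k<n$ ending in $s$, and let $z=g-V_\pi(s_0)$. Taking $i=n-k$,
$$C_\pi(h,a)=V_\pi(s_0)+\mathbb E\big[\psi\big(z+\gamma^k(\bar q(s,a)+Z+Z')\big)\big].$$
Here $\mathbb E|Z|\le\omega$, and $Z'=\gamma^{n-k}(V_\pi-\bar v)(S_n)$ satisfies $|Z'|\le\kappa\omega$.

Let $a'$ be the best action at $s$, and let $a\ne a'$. Then $\bar q(s,a')-\bar q(s,a)\ge\Delta-2\kappa\omega$. By Slopes,
$$\begin{aligned}
C_\pi(h,a')-C_\pi(h,a)&\ge\psi\big(z+\gamma^k(\bar q(s,a')-\kappa\omega)\big)-\psi\big(z+\gamma^k(\bar q(s,a)+\kappa\omega)\big)-2\gamma^k\omega\\
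&\ge\gamma^k\Big(\frac{\Delta-4\kappa\omega}\kappa-2\omega\Big)=0.
\end{aligned}$$
Because $\epsilon'\le\epsilon$, we have $\pi'(a\mid s)\le\pi(a\mid s)$ for every $a\ne a'$. So $\langle\pi'(s),C_\pi(h,\cdot)\rangle\ge W_\pi(h)$ at every history, and Lemma 3 applies with $\zeta=0$. ∎

The last proposition shows why Theorem 1 needs memory, and why Proposition 1 needs to restrict the dynamics.

**Proposition 2.** *For every $n\ge2$, $\tau\ne1/2$ and $\gamma\in(0,1)$, there is an MDP with three nonterminal states in which the following hold.*

*(a) For every $\epsilon\in[0,1)$, no policy in the class of $\epsilon$-soft stationary policies maximizes $V_\pi$ over that class in all states. This remains true if policies may also depend on the depth.*

*(b) The action gap of $Q_\pi$ is $|\tau-1/2|$ for every stationary $\pi$. Yet for every $\epsilon\in[0,1)$, the $\epsilon$-greedy update of some $\epsilon$-greedy policy violates (1).*

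*Proof.* Let $\lambda=2\tau-1$. The states are $x$, $y$ and $y'$, and only $x$ has a choice.

- At $x$, the safe action pays $\lambda/2$, and the risky action pays a uniform random sign $X\in\{-1,1\}$. Both terminate.
- From $y$, the agent moves to $x$ with reward $0$.
- From $y'$, with equal probabilities, it moves to $x$ with reward $0$ or terminates with reward $2/\tau$.

Every episode ends within one block. Let $p$ be the probability of the risky action at depth $1$.

We have $V_\pi(y)=\gamma u$, where $u$ solves
$$(1-p)\,\psi(\lambda/2-u)+p\,\mathbb E[\psi(X-u)]=0.$$
Since $e_\tau(X)=\lambda$, the root lies between $\lambda/2$ and $\lambda$. On that closed interval, $\mathbb E[\psi(X-u)]-\psi(\lambda/2-u)$ is nonzero and has the sign of $\lambda$. By Sign, $\lambda V_\pi(y)$ is strictly increasing in $p$.

Next, let
$$u'=2+(1-\tau)\gamma(1-p)\lambda/2.$$
This number lies in $(1,2/\tau)$, so it exceeds every return from $y'$ that passes through $x$. It also satisfies
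$$\tau(2/\tau-u')=(1-\tau)\big(u'-\gamma(1-p)\lambda/2\big).$$
Hence $V_\pi(y')=u'$, and $\lambda V_\pi(y')$ is strictly decreasing in $p$.

Any change in $p$ therefore raises one of $V_\pi(y)$ and $V_\pi(y')$ and lowers the other. This proves (a).

For (b), the action-values at $x$ are $\lambda/2$ and $\lambda$. Let $\pi$ be $\epsilon$-greedy around the worse action. Its update $\pi'$ strictly increases $\lambda p$, so
$$(T_{\pi'}V_\pi)(y')=V_{\pi'}(y')<V_\pi(y').\qquad∎$$

In this MDP the stationary policies form a compact class, and the identity update satisfies (1). The hypotheses of Panahi et al. (2026, Theorem 3) therefore hold, but the optimal policy in its conclusion does not exist. No stronger condition on the update can restore that conclusion for this class. Lemma 2 and Theorem 1 restore it for block policies.
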